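# Inverse-Free Projection Algorithms for Tikhonov-Stable Systems of Variational Inequalities: Upper and Lower Complexity Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study systems of finitely many extended general variational inequalities in Hilbert spaces. The coupling operator is Lipschitz continuous, and the operators $h_i$ are strongly monotone and Lipschitz continuous. In place of monotonicity of the coupling, we assume that the system and all its Tikhonov regularizations are Lipschitz stable under additive perturbations. We measure this by an integral $\ell$ of the stability constants. A projection algorithm that inverts no operator then reduces the error by a factor $\varepsilon\le 1/2$ in $O(e^{4\ell}\log(1/\varepsilon))$ steps, whatever the dimension and the number of inequalities. Already for equations in infinite dimension, every deterministic method needs $\frac14(e^{\ell/2}-1)\log(1/\varepsilon)-1$ evaluations in the worst case. We also determine exactly which classes of Lipschitz equations defined by quadratic inequalities admit a deterministic inverse-free method with a dimension-free bound.

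**Keywords:** variational inequalities, nonmonotone operators, projection algorithms, Tikhonov regularization, complexity.

## 1 Introduction

Projection methods for variational inequalities have relied on monotonicity since the work of Stampacchia [28]. The extended general variational inequalities of Noor [20] contain a further operator $h$, and eliminating it causes two difficulties: $h^{-1}$ must be computed, and $T\circ h^{-1}$ need not be monotone even if $T$ and $h$ are strongly monotone. The paper [1] treats a system with six operators and avoids the first difficulty by Gauss–Seidel algorithms that use only operator values and projections. Its analysis rests on contraction estimates. We ask which systems can be solved in this inverse-free way, and at what cost.

Known dimension-free results beyond monotonicity use diagonal dominance [21, 26], Minty-type conditions [6, 13], or a quadratic inequality such as semimonotonicity [8]. For example, the weak Minty condition $\langle F(z),z-z^*\rangle\ge -r\|F(z)\|^2$ is covered for $L$-Lipschitz operators when $rL<1$ [2]. Descent and interior point methods handle $P$-functions and $P_*$-functions by using derivatives [9, 14].

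We assume Lipschitz continuous data, strongly monotone $h_i$, and Lipschitz stability of the system and its Tikhonov regularizations. The stability constants define a *condition length* $\ell$. Our results are as follows.

* A projection algorithm that stores $O(1+\ell)$ earlier iterates divides the error by four every $O(e^{4\ell})$ steps (Theorem 1). A variant with cost $e^{O(1+\ell)}$ does not need the stability constants (Theorem 2).
* For equations in infinite dimension, no deterministic method avoids the exponential dependence on $\ell$ (Theorem 3).
* For Lipschitz classes of equations defined by quadratic inequalities, either our algorithm works for $F$ or $-F$, or no deterministic method using operator values has a dimension-free bound (Theorem 4).

For example, consider bi-Lipschitz equations with condition number $\kappa$ in which the angle between $F(z)-F(z')$ and $z-z'$ is at most $\pi-\gamma$, where $0<\gamma\le\pi/2$. Monotonicity is the case $\gamma=\pi/2$, and the weak Minty condition of [2] covers the class only if $\kappa\cos\gamma<1$. We show that its deterministic dimension-free complexity is $\kappa^{\Theta(1/\gamma)}\log(1/\varepsilon)$ for large $\kappa$. We also obtain derivative-free upper bounds for uniform $P$-functions, $P_*$-functions, and games satisfying Rosen's condition with bounded weights that vary from point to point.

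Several ingredients are classical. Gaponenko [11] nested contractions along a parameter for monotone equations. Our schedule is that of a multigrid W-cycle [12]. Averages of earlier iterates and sums of proximal terms appear in [17] and [3]. The condition length is modelled on Shub's [27], which bounds the cost of Newton continuation for polynomial systems *linearly*. For linear equations, complexity is described by potential theory [4, 7, 19], and our lower bound combines this with Nemirovsky's resisting oracle [18]. To our knowledge, the nonlinear upper bound and the resulting two-sided estimates are new.

## 2 Preliminaries and Basic Results

Let $H_1,\dots,H_m$ be real Hilbert spaces, and let $\Omega_i\subset H_i$ be nonempty, closed and convex. Put $H=\prod H_i$, $\Omega=\prod\Omega_i$ and $\langle z,z'\rangle=\sum\langle z_i,z_i'\rangle$. The norm $\|z\|$ is the $p$-norm of $(\|z_1\|,\dots,\|z_m\|)$ for a fixed $p\in[1,\infty]$.

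Given $T=(T_1,\dots,T_m):H\to H$ and $g_i,h_i:H_i\to H_i$, we seek $x\in H$ with $h_i(x_i)\in\Omega_i$ such that

$$\langle T_i(x),g_i(v)-h_i(x_i)\rangle\ge0\qquad\forall v\in H_i:\ g_i(v)\in\Omega_i,\quad i=1,\dots,m.\tag{1}$$

Problem (1) has the following special cases.

**I.** If $m=2$, $T_1$ depends only on $x_2$, and $T_2$ only on $x_1$, it is the system of [1]. Replacing $T_1$ by $\rho_1T_1(x_2)+h_1(x_1)-g_1(x_2)$, and $T_2$ likewise, gives the auxiliary system treated by the algorithms of [1].

**II.** If $m=1$, it is the extended general variational inequality [20].

**III.** If $g_i=h_i=I$, it is a variational inequality over a product set, which includes Nash games and complementarity problems [9]. If also $\Omega=H$, it is the equation $T(x)=0$.

Throughout, we make three assumptions.

* $\Omega_i\subset g_i(H_i)$ for every $i$.
* Every $h_i$ is strongly monotone with constant $\alpha>0$ and Lipschitz continuous with constant $\beta$. Thus $h=(h_1,\dots,h_m)$ is a bijection.
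* $\|T(x)-T(x')\|\le L\|h(x)-h(x')\|$ for some $L>0$. Such an $L$ exists whenever $T$ is Lipschitz continuous.

The operator $F=T\circ h^{-1}$ is $L$-Lipschitz. Our algorithms never evaluate $h^{-1}$. Let $P$ be the blockwise projection onto $\Omega$, let $N_\Omega$ be the normal cone, and put $A=F+N_\Omega$. Then $x$ solves (1) if and only if $0\in A(h(x))$.

The map $P$ is nonexpansive, and $z=Pu$ if and only if $u-z\in N_\Omega(z)$. For $y\in A(z)$ and $y'\in A(z')$, write $\Delta z=z'-z$, $\Delta y=y'-y$ and $\Delta F=F(z')-F(z)$. Normal cones are monotone, so

$$\langle\Delta y_i,\Delta z_i\rangle\ge\langle\Delta F_i,\Delta z_i\rangle,\qquad i=1,\dots,m.\tag{2}$$

**Definition 1.** For $\lambda\ge0$, the *modulus* $\omega(\lambda)$ is the largest number in $[0,L+\lambda]$ such that

$$\|\Delta y+\lambda\Delta z\|\ge\omega(\lambda)\|\Delta z\|\qquad\text{whenever } y\in A(z),\ y'\in A(z').\tag{3}$$

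The system is *Tikhonov-stable* if $\omega(\lambda)>0$ for all $\lambda\ge0$.

Thus solutions of $q\in A(z)+\lambda z$ depend on $q$ with Lipschitz constant $1/\omega(\lambda)$. Their existence is not assumed.

**Definition 2.** A *profile* is a positive $1$-Lipschitz function $w$ on $[0,\infty)$ with $|w(\lambda)-\lambda|\le L$. Its *length* is

$$\ell(w)=\int_0^\infty\Big(\frac1{w(\lambda)}-\frac1{L+\lambda}\Big)\,d\lambda .$$

The *condition length* of a Tikhonov-stable system is $\ell=\ell(\omega)$.

For instance, if $p=2$ and $F$ is $\sigma$-strongly monotone, then $\omega(\lambda)\ge\sigma+\lambda$ and $e^\ell\le L/\sigma$.

**Lemma 1.**

(i) *The modulus is $1$-Lipschitz and satisfies $|\omega(\lambda)-\lambda|\le L$.*

(ii) *For every profile $w$ and every $\Lambda>0$,*

$$\int_0^\Lambda\frac{d\lambda}{w}-\log\Big(1+\frac\Lambda L\Big)\le\ell(w)\le\int_0^{2L}\frac{d\lambda}{w}.\tag{4}$$

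(iii) *If $0<v\le\omega$, then $w(\lambda)=\max\{\lambda-L,\ \sup_{t\ge0}(v(t)-|\lambda-t|)\}$ is a profile with $v\le w\le\omega$.*

*Proof.* The function $\omega$ is an infimum of $1$-Lipschitz functions. By (2), $\|\Delta y_i-\Delta F_i+\lambda\Delta z_i\|\ge\lambda\|\Delta z_i\|$ for every $i$. Hence $\omega(\lambda)\ge\lambda-L$. This proves (i), and (iii) follows from (i).

The left inequality in (4) holds because the integrand of $\ell(w)$ is nonnegative. The right one follows from $w\ge\lambda-L$ and

$$\int_{2L}^\infty\Big(\frac1{\lambda-L}-\frac1{\lambda+L}\Big)d\lambda=\log3=\int_0^{2L}\frac{d\lambda}{L+\lambda}.\qquad\square$$

**Lemma 2.** *For $z\in H$, applying the map $x\mapsto x-(\alpha/\beta^2)(h(x)-z)$ a total of $k=\lceil7\beta^2/\alpha^2\rceil$ times divides $\|h(x)-z\|$ by at least $24$.*

*Proof.* With $t=\alpha/\beta^2$, one step multiplies each $\|h_i(x_i)-z_i\|^2$ by at most $1-2\alpha t+\beta^2t^2=1-\alpha^2/\beta^2$. Finally, $e^{-7/2}<1/24$. $\square$

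We also use two known results. A *$P$-matrix* is a matrix whose principal minors are all positive.

**Lemma 3.**

(i) (Gale–Nikaido [10].) *Let $\varphi$ be a differentiable map from a closed box in $\mathbb R^d$ to $\mathbb R^d$ whose Jacobian is everywhere a $P$-matrix. If $t\le t'$ and $\varphi(t')\le\varphi(t)$ componentwise, then $t=t'$.*

(ii) (Hadamard–Lévy; see [22].) *Let $f$ be a $C^1$ map of a Banach space into itself. If every $f'(z)$ is invertible and $\|f'(z)^{-1}\|\le C$, then $f$ is a bijection with $C$-Lipschitz inverse.*

## 3 Applications

In this section, we estimate the modulus for several nonmonotone problems. We take $p=2$, except in Example 4. The first three examples give a bound of the form

$$\omega(\lambda)\ge c(\sigma+\lambda),\qquad 0<c\le1,\quad 0\le\sigma\le L.\tag{5}$$

When $\sigma>0$, we put $\kappa=L/\sigma$.

**Example 1 (angles less than $\pi$).** Let $0<\gamma\le\pi/2$, and suppose that

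$$\langle\Delta y,\Delta z\rangle\ge-\cos\gamma\,\|\Delta y\|\|\Delta z\|,\qquad\|\Delta y\|\ge\sigma\|\Delta z\|.\tag{6}$$

Since $s^2+t^2-2st\cos\gamma\ge\sin^2(\gamma/2)(s+t)^2$, we obtain (5) with $c=\sin(\gamma/2)$.

This class arises from the hypotheses of [1]. Let $\Omega=H$, and let $T$ be strongly monotone and Lipschitz continuous with constants $\alpha_T$ and $\beta_T$. The angle between corresponding increments of $T$ and $h$ is at most

$$\arccos(\alpha_T/\beta_T)+\arccos(\alpha/\beta)<\pi.$$

Hence $T\circ h^{-1}$ satisfies (6) with some $\gamma,\sigma>0$. The same argument applies to any composition of two strongly monotone Lipschitz maps.

**Example 2 ($P_*$-functions).** Suppose that, for some $\tau\ge1$ and all pairs in $\Omega$,

$$\sum_i\langle\Delta F_i,\Delta z_i\rangle_-\le\tau\sum_i\langle\Delta F_i,\Delta z_i\rangle_+ .$$

By (2), the corresponding sums $s_-$ and $s_+$ for $\Delta y$ satisfy $s_-\le\tau s_+$. Therefore

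$$\langle\Delta y,\Delta z\rangle=s_+-s_-\ge-\frac{\tau-1}{\tau+1}(s_++s_-)\ge-\frac{\tau-1}{\tau+1}\|\Delta y\|\|\Delta z\|.$$

Example 1 gives (5) with $c=(\tau+1)^{-1/2}$ and $\sigma=\omega(0)$.

**Example 3 (Rosen's condition with variable weights).** Let $F$ be $C^1$. Suppose that every $z\in\Omega$ has weights $d_i(z)\in[1,W]$ such that

$$\sum_id_i(z)\langle(F'(z)v)_i,v_i\rangle\ge\sigma\sum_id_i(z)\|v_i\|^2\qquad\forall v\in H.$$

Rosen [24] uses constant weights. Here they may be discontinuous and unknown. We claim that (5) holds with $c=W^{-1/2}$.

Otherwise some $q=\Delta y+\lambda\Delta z$ satisfies $\|q\|<c(\sigma+\lambda)\|\Delta z\|$. Keep only the indices with $\Delta z_i\ne0$, and put

$$t_i^*=\|\Delta z_i\|,\qquad e_i=\Delta z_i/t_i^*,\qquad \bar q_i=\langle q_i,e_i\rangle,\qquad C=\bar q\,(t^*)^{\top}/\|t^*\|^2.$$

Then $Ct^*=\bar q$ and $\sqrt W\|C\|<\sigma+\lambda$. On the box $0\le t\le t^*$, define

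$$\varphi_i(t)=\Big\langle F_i\Big(z+\sum_jt_je_j\Big),e_i\Big\rangle+\lambda t_i-(Ct)_i .$$

Let $D$ be the diagonal matrix of weights at $z+\sum t_je_j\in\Omega$. For $\xi\ne0$,

$$\xi^\top D\varphi'(t)\xi\ge(\sigma+\lambda-\sqrt W\|C\|)\,\xi^\top D\xi>0.$$

Thus $\varphi'(t)$ is a $P$-matrix. But (2) gives $\varphi(t^*)\le\varphi(0)$, contrary to Lemma 3(i).

**Example 4 (uniform $P$-functions).** Let $p$ be arbitrary, and suppose that $\max_i\langle\Delta F_i,\Delta z_i\rangle\ge\sigma\|\Delta z\|^2$ on $\Omega$, where $0<\sigma\le L$. For a maximizing index $i$, inequality (2) gives

$$\|\Delta y+\lambda\Delta z\|\,\|\Delta z_i\|\ge\sigma\|\Delta z\|^2+\lambda\|\Delta z_i\|^2.$$

Hence $\omega(\lambda)\ge\max\{\sigma,2\sqrt{\sigma\lambda}\}$, and (4) yields $\ell\le\sqrt{2\kappa}$.

**Example 5 (a spectral condition).** Let $\Omega=H=\mathbb R^d$, and let $F$ be $C^1$. Suppose that all eigenvalues of all $F'(z)$ stay a fixed positive distance away from $(-\infty,0]$. The matrices of norm at most $L$ with this property form a compact set. Thus $\sup_z\|(F'(z)+\lambda I)^{-1}\|<\infty$ for each $\lambda\ge0$, and Lemma 3(ii) gives Tikhonov stability. Here $\ell$ may depend on $d$.

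By contrast, pointwise stability of the Jacobians does not ensure convergence of the flow $\dot z=-F(z)$ [5].

## 4 Main Results

In this section, we rewrite (1) as an equation, derive the algorithms, and then prove the lower bounds. Put $\rho=1/(5L)$ and

$$G_\lambda(u)=F(Pu)+\lambda Pu+5L(u-Pu).$$

**Lemma 4.** *A point $x$ solves (1) if and only if $h(x)=Pu$ for some zero $u$ of $G_0$. Moreover,*

$$\|G_\lambda(u)-G_\lambda(u')\|\ge\omega(\lambda)\|Pu-Pu'\|.\tag{7}$$

*Proof.* We have $G_0(u)\in A(Pu)$, which gives sufficiency and (7). Conversely, if $0\in A(z)$, then $u=z-\rho F(z)$ satisfies $Pu=z$ and $G_0(u)=0$. $\square$

We measure the error of a pair $(x,u)$ by

$$E(x,u)=\|G_0(u)\|+6L\|h(x)-Pu\|.$$

For an equation with $x=u$, this is $\|F(x)\|$. Let $[n]_j=2^j\lfloor n/2^j\rfloor$ be the integer obtained by setting the last $j$ binary digits of $n$ to zero.

**Algorithm 1.** Choose $5L=\lambda_0>\lambda_1>\dots>\lambda_J=0$, and put $\delta_j=\lambda_j-\lambda_{j+1}$. For given $x^0,u^0\in H$ and $z^0=Pu^0$, compute

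$$u^{n+1}=\sum_{j=0}^{J-1}\rho\delta_j\,z^{[n]_j}-\rho T(x^n),\qquad z^{n+1}=Pu^{n+1}.\tag{8}$$

Obtain $x^{n+1}$ from $x^n$ by the $k$ steps of Lemma 2 with $z=z^{n+1}$.

Each step uses one value of $T$, one projection and $k$ values of $h$. The weights $\rho\delta_j$ sum to one, and the sum in (8) needs only $J$ stored iterates. The schedule repeats after $2^J$ steps, which we call a *cycle*. Two special cases are worth recording.

**I.** If $h=I$ and $x^0=z^0$, the algorithm is

$$z^{n+1}=P\Big[\sum_j\rho\delta_jz^{[n]_j}-\rho T(z^n)\Big].$$

**II.** If also $J=1$, it is the classical projection method.

To analyze a cycle, fix $\bar E\ge E(x^0,u^0)$. A *segment* is a pair $(n,j)$ with $0\le j\le J$, $0\le n<2^J$ and $2^j\mid n$. It represents the steps from $n$ to $n+2^j$. The segments form a binary tree with root $(0,J)$, in which $(n,j+1)$ has the children $(n,j)$ and $(n+2^j,j)$. We order segments by their right endpoints, breaking ties by increasing $j$.

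Let $s(n)$ be the number of ones in the binary expansion of $n$, and put $B(n)=2^{-s(n)}\bar E$. A segment with $j<J$ is *good* if

$$\delta_j\|z^{n+2^j}-z^n\|\le B(n)/4.\tag{9}$$

**Lemma 5.** *If all segments with $j<J$ are good, then $E(x^{2^J},u^{2^J})\le\bar E/4$. Otherwise, the first segment $(n,j)$ that is not good satisfies $\omega(\lambda_j)<5\delta_j$.*

*Proof.* Define

$$b_j^n=\sum_{i=j}^{J-1}\delta_iz^{[n]_i},\qquad E_j(n,b)=\|G_{\lambda_j}(u^n)-b\|+6L\|h(x^n)-z^n\|.$$

For a segment $(n,j)$, consider the statements

$$\text{(a)}\quad E_j(n,b_j^n)\le B(n),\qquad\qquad\text{(b)}\quad E_j(n+2^j,b_j^n)\le B(n)/4.$$

Since $b_J^0=0$ and $\lambda_J=0$, statement (a) holds at the root, and (b) at the root is the first assertion of the lemma.

*For $j=0$, (a) implies (b).* Put $b=b_0^n$, $r=\|G_{\lambda_0}(u^n)-b\|$ and $d=L\|h(x^n)-z^n\|$. We have

$$G_{\lambda_0}(u)=F(Pu)+5Lu,\qquad 5Lu^{n+1}=b-T(x^n),\qquad\|T(x^n)-F(z^n)\|\le d.$$

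Hence $5L\|u^{n+1}-u^n\|\le r+d$, and so

$$\theta:=L\|h(x^n)-z^{n+1}\|\le d+\frac{r+d}5=\frac{r+6d}5.$$

Now $G_{\lambda_0}(u^{n+1})-b=F(z^{n+1})-T(x^n)$ has norm at most $\theta$. By Lemma 2,

$$E_0(n+1,b)\le\theta+\frac{6\theta}{24}\le\frac{r+6d}4=\frac14E_0(n,b).$$

*Passing between levels.* Let $(n',j)$ be a child of $(n,j+1)$. Put $b=b_{j+1}^n$ and $n''=n'+2^j$. Then $b_j^{n'}=b+\delta_jz^{n'}$ and $G_{\lambda_j}=G_{\lambda_{j+1}}+\delta_jP$. Consequently,

$$E_j(n',b_j^{n'})=E_{j+1}(n',b),\tag{10}$$

$$E_{j+1}(n'',b)\le E_j(n'',b_j^{n'})+\delta_j\|z^{n''}-z^{n'}\|.\tag{11}$$

If the child is good and satisfies (b), the right side of (11) is at most $B(n')/2$. Since $B(n+2^j)=B(n)/2$, we obtain three implications.

* Statement (a) for the parent gives (a) for the left child.
* If the left child is good and satisfies (b), the right child satisfies (a).
* If the right child is good and satisfies (b), the parent satisfies (b).

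Traverse the tree depth first, from left to right. These implications establish (a) and (b) for every segment whose predecessors in our order are all good. Applied to the root, this proves the first assertion.

For the first segment $(n,j)$ that is not good, (a), (b) and (7) give

$$\omega(\lambda_j)\|z^{n+2^j}-z^n\|\le\tfrac54B(n)<5\delta_j\|z^{n+2^j}-z^n\|.\qquad\square$$

**Theorem 1.** *Under the assumptions of Section 2, let $w\le\omega$ be a profile. Then (1) has a unique solution $x^*$. In Algorithm 1, choose*

$$\lambda_{j+1}=\max\{0,\lambda_j-w(\lambda_j)/5\}.$$

*Then $2^J\le2592\,e^{4\ell(w)}$. For $n=t2^J$ with $t=0,1,2,\dots$, we have*

$$E(x^n,u^n)\le4^{-t}E(x^0,u^0),\qquad\|x^n-x^*\|\le\frac{4^{-t}E(x^0,u^0)}{\alpha\,w(0)}.$$

*Proof.* If $\lambda_{j+1}>0$, the Lipschitz property of $w$ gives

$$\int_{\lambda_{j+1}}^{\lambda_j}\frac{d\lambda}w\ge\int_0^{w(\lambda_j)/5}\frac{ds}{w(\lambda_j)+s}=\log\frac65.$$

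By (4), $J$ is finite and $(6/5)^{J-1}\le6e^{\ell(w)}$. Since $2<(6/5)^4$, we get $2^J\le2(6e^{\ell(w)})^4$.

We have $5\delta_j\le\omega(\lambda_j)$ for all $j$. By Lemma 5, every segment is good and each cycle divides $E$ by at least four.

By (7) with $\lambda=0$, the points $z^{t2^J}$ form a Cauchy sequence. Let $z^*$ be its limit. Along this sequence $G_0(u^n)\in A(z^n)$ tends to zero, and the graph of $A$ is closed. Hence $0\in A(z^*)$. This solution is unique by (3), and $x^*=h^{-1}(z^*)$. Finally, $w(0)\le L$, so

$$\alpha\|x^n-x^*\|\le\|h(x^n)-z^n\|+\frac{\|G_0(u^n)\|}{w(0)}\le\frac{E(x^n,u^n)}{w(0)}.\qquad\square$$

**Corollary 1.**

(i) *If (5) holds with $\sigma>0$, a cycle of at most $2592(1+2\kappa)^{4/c}$ steps divides the error by four.*

(ii) *In Example 4, a cycle of at most $2592\,e^{4\sqrt{2\kappa}}$ steps does so.*

(iii) *Suppose that (5) holds with $\sigma=0$, and that some solution $z^*=h(x^*)$ satisfies $\|z^*-z^0\|\le R$. As $\varepsilon\to0$, a point $z$ with $\operatorname{dist}(0,A(z))\le\varepsilon$ can be found in $O(\log(1/\varepsilon))$ cycles of at most $2592\,(3+8LR/(c\varepsilon))^{4/c}$ steps each.*

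*Proof.* Parts (i) and (ii) follow from Theorem 1 and Lemma 1.

For (iii), put $\eta=c\varepsilon/(4R)$ and replace $T(x)$ by $T(x)+\eta(h(x)-z^0)$. The new system has Lipschitz constant $L+\eta$ and satisfies (5) with $\sigma=\eta$. Part (i) yields $z$ and $y\in A(z)$ with $\|y+\eta(z-z^0)\|\le\eta R$. Then $\|y+\eta(z-z^*)\|\le2\eta R$, so (3) gives $\|z-z^*\|\le2R/c$. Therefore $\|y\|\le4\eta R/c=\varepsilon$. $\square$

The test (9) is computable, so the profile can be learned.

**Algorithm 2.** Start with $w(\lambda)=L+\lambda$ and

$$\bar E=\|T(x^0)+5L(u^0-Pu^0)\|+7L\|h(x^0)-Pu^0\|.$$

From the current pair, run a cycle of Algorithm 1 with $\lambda_{j+1}=\max\{0,\lambda_j-w(\lambda_j)/10\}$, testing (9) in the stated order.

* If all tests succeed, keep the new pair and replace $\bar E$ by $\bar E/4$.
* If the first failure is at $(n,j)$, discard the cycle and replace $w(\lambda)$ by $\min\{w(\lambda),\ w(\lambda_j)/2+|\lambda-\lambda_j|\}$.

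Then repeat.

**Theorem 2.** *Under the assumptions of Section 2, let (1) be Tikhonov-stable with condition length $\ell$, and let $0<\varepsilon<1$. Algorithm 2 uses only the constants $L,\alpha,\beta$, and reduces $E$ by the factor $\varepsilon$ within*

$$2(6e^\ell)^8\big(9\ell+1+\lceil\log_4(1/\varepsilon)\rceil\big)$$

*steps.*

*Proof.* Initially $E\le\bar E\le\frac43E$ and $w\ge\omega$. By Lemma 5, a successful cycle preserves $E\le\bar E$, and a failure implies $\omega(\lambda_j)<w(\lambda_j)/2$. Since $\omega$ is $1$-Lipschitz, $w$ remains a profile with $w\ge\omega$. Thus $0\le\ell(w)\le\ell$ at all times.

Put $v=w(\lambda_j)$ at a failure. At $\lambda_j+t$, the old profile is at least $v-t$ and the new one is at most $v/2+t$. Hence $\ell(w)$ increases by at least

$$\int_0^{v/4}\Big(\frac1{v/2+t}-\frac1{v-t}\Big)dt=\log\frac98>\frac19.$$

There are therefore at most $9\ell$ failures.

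As in Theorem 1, $(11/10)^{J-1}\le6e^\ell$. Since $2<(11/10)^8$, each cycle has at most $2(6e^\ell)^8$ steps. Finally, $1+\lceil\log_4(1/\varepsilon)\rceil$ successful cycles suffice. $\square$

We next show that the exponential dependence on $\ell$ is necessary. From now on, $H$ is a separable infinite-dimensional Hilbert space, $\Omega=H$ and $g=h=I$, so the problem is $F(z)=0$. A *$K$-evaluation method* is any deterministic rule that evaluates $F$ at $K$ adaptively chosen points and returns a point $\hat z$. Its other computations are unrestricted.

Following [25], associate with $z\ne z'$ the complex numbers $\zeta$ satisfying

$$|\zeta|=\frac{\|\Delta F\|}{\|\Delta z\|},\qquad\operatorname{Re}\zeta=\frac{\langle\Delta F,\Delta z\rangle}{\|\Delta z\|^2}.\tag{12}$$

Then $\|\Delta F+\lambda\Delta z\|=|\zeta+\lambda|\,\|\Delta z\|$. Thus the modulus of *every* $L$-Lipschitz equation has the form $\operatorname{dist}(-\lambda,S)$ for a compact set $S\subset\{|\zeta|\le L\}$.

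Let $\nu$ be a conjugation-invariant probability measure on $\mathbb C$ with compact infinite support. Let $\mathcal H$ be the real Hilbert space of functions $f\in L^2(\nu)$ with $f(\bar\zeta)=\overline{f(\zeta)}$, and let $M$ be multiplication by $\zeta$. For a linear isometry $V$ of $H$ onto $\mathcal H$, put

$$F_V(z)=V^{-1}(MVz+1).$$

Then $\|F_V(0)\|=1$. With $f=V\Delta z$ and real $c_2,c_1,c_0$, we have

$$c_2\|\Delta F_V\|^2+c_1\langle\Delta F_V,\Delta z\rangle+c_0\|\Delta z\|^2=\int(c_2|\zeta|^2+c_1\operatorname{Re}\zeta+c_0)|f|^2d\nu.\tag{13}$$

**Lemma 6** (after [18]). *For every $K$-evaluation method, there is a $V$ such that its output for $F_V$ satisfies $\|F_V(\hat z)\|^2=\int|Q|^2d\nu$ for a polynomial $Q$ with $\deg Q\le2K+2$ and $Q(0)=1$.*

*Proof.* Let $\mathcal P_d\subset\mathcal H$ be the space of real polynomials of degree at most $d$. It has dimension $d+1$. Start with an isometry $V$ from a line in $H$ onto $\mathcal P_0$.

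Before query $i$, the range of $V$ is $\mathcal P_{2i-2}$. Enlarge the domain by one dimension so that it contains the query, and extend $V$ isometrically onto $\mathcal P_{2i-1}$. Extend it once more, onto $\mathcal P_{2i}$. The value of $F_V$ at the query is now determined, and later extensions do not change it.

Treat $\hat z$ as query $K+1$, and then extend $V$ to an isometry of $H$ onto $\mathcal H$. The polynomial $Q=MV\hat z+1$ has the required properties. $\square$

**Theorem 3.** *Let $S\ne\{L\}$ be a nonempty compact subset of $\{|\zeta|\le L\}$ disjoint from $(-\infty,0]$. Put $w(\lambda)=\operatorname{dist}(-\lambda,S)$ and $\ell=\ell(w)$.*

(i) *For every $K$-evaluation method, there is an affine $L$-Lipschitz operator $F$ with modulus at least $w$ and $F(0)\ne0$ such that*

$$\|F(\hat z)\|\ge\big(\tanh(\ell/4)\big)^{2K+2}\|F(0)\|.\tag{14}$$

*In particular, guaranteeing $\|F(\hat z)\|\le\varepsilon\|F(0)\|$ on this class requires*

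$$K\ge\tfrac14(e^{\ell/2}-1)\log(1/\varepsilon)-1.$$

(ii) *Let $0<\eta<\min w$. If the method also receives all derivatives at its query points, then (14) still holds for some $C^\infty$ operator with Lipschitz constant $L+\eta$ and modulus at least $w-\eta$. No bound is placed on its higher derivatives.*

*Proof.* (i) Put

$$\Sigma=\{|\zeta|e^{it\arg\zeta}:\zeta\in S,\ |t|\le1\}\cup[w(0),L].$$

This set is compact, connected and invariant under conjugation. It lies in $\{|\zeta|\le L\}$ and contains $L$ and at least one other point. Rotating a point toward the positive axis does not decrease its distance from $-\lambda$, and $w(0)+\lambda\ge w(\lambda)$. Hence $\operatorname{dist}(-\lambda,\Sigma)=w(\lambda)$.

Let $U$ be the component containing $\infty$ of the complement of $\Sigma$ in the Riemann sphere. It is simply connected and contains $(-\infty,0]$. Choose a conformal map $\phi$ of $U$ onto the unit disc that commutes with conjugation and has $\phi(\infty)=0$. It is real and injective on the negative axis. With $r=|\phi(0)|$, it follows that

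$$\log\frac{1+r}{1-r}=\int_0^\infty\frac{2|\phi'(-\lambda)|}{1-|\phi(-\lambda)|^2}\,d\lambda.\tag{15}$$

The map $\psi(\zeta)=1/(L-\zeta)$ sends $U$ onto a simply connected plane domain. Let $\xi\in\Sigma$ be nearest to $-\lambda$. If $\xi\ne L$, then $\psi(\xi)\notin\psi(U)$. Koebe's one-quarter theorem therefore bounds the integrand in (15) from below by

$$\frac{|\psi'(-\lambda)|}{2|\psi(-\lambda)-\psi(\xi)|}=\frac{|L-\xi|}{2(L+\lambda)w(\lambda)}\ge\frac12\Big(\frac1{w(\lambda)}-\frac1{L+\lambda}\Big).$$

If $\xi=L$, the last expression is zero and is again a lower bound. Thus $r\ge\tanh(\ell/4)$.

Let $\nu$ be the harmonic measure of $U$ at $0$ (see [23]). It is conjugation-invariant and supported in $\Sigma$. For a polynomial $Q$ of degree at most $d$, the function $Q\phi^d$ is holomorphic on $U$, including at $\infty$. Its squared modulus is subharmonic, with upper limits at most $|Q|^2$ on the boundary. Therefore

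$$\int|Q|^2d\nu\ge r^{2d}|Q(0)|^2.$$

Since $0\notin\Sigma$, this also shows that $\nu$ has infinite support. By (13), every $F_V$ is $L$-Lipschitz with modulus at least $w$. Lemma 6 now proves (14). The bound on $K$ follows from $\log\coth(\ell/4)\le2/(e^{\ell/2}-1)$.

(ii) We alter the operator near the queries, as in [16], using a logarithmically slow deformation in the spirit of [15].

Tell the method that the first derivative at each query is $LI$ and that all higher derivatives vanish. This defines a $K$-evaluation method. Let $F_V$ be the operator given for it by (i), and let $Z$ consist of the queries, the output and $0$.

Deform the multiplier $\zeta$ first to $|\zeta|$ by shrinking its argument, and then linearly to $L$. Its values stay in $\Sigma$. After smooth reparametrization and conjugation by $V$, this gives a $C^\infty$ path of operators $M(t)$ on $H$, equal to $V^{-1}MV$ for $t\le0$ and to $LI$ for $t\ge1$. It satisfies

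$$\|M(t)\|\le L,\qquad\|(M(t)+\lambda I)^{-1}\|\le1/w(\lambda).$$

Take disjoint closed balls of radius $r_0$ about the points $a\in Z$. Set $F=F_V$ on $Z$ and outside these balls. Elsewhere in the ball about $a$, set

$$F(z)=F_V(a)+M\Big(\eta'\log\frac{r_0}{\|z-a\|}\Big)(z-a),$$

where $\eta'>0$ and $\eta'\sup_t\|M'(t)\|\le\eta$. Then $F$ is $C^\infty$ and has exactly the values and derivatives reported to the method. Each $F'(z)$ is within $\eta$ of some $M(t)$. Hence

$$\|F'(z)\|\le L+\eta,\qquad\|(F'(z)+\lambda I)^{-1}\|\le\frac1{w(\lambda)-\eta}.$$

Lemma 3(ii) gives the required bound on the modulus. $\square$

**Corollary 2.** *Consider the $L$-Lipschitz equations satisfying (6), with $0<\sigma\le L$ and $0<\gamma\le\pi/2$. For $0<\varepsilon<1$, the least $K$ for which a $K$-evaluation method guarantees $\|F(\hat z)\|\le\varepsilon\|F(0)\|$ satisfies*

$$\frac14\Big(\frac{\kappa^{1/(2\gamma)}}{\sqrt2}-1\Big)\log\frac1\varepsilon-1\le K\le2592(1+2\kappa)^{4/\sin(\gamma/2)}\Big\lceil\log_4\frac1\varepsilon\Big\rceil .$$

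*Proof.* The upper bound is Corollary 1(i), started at $0$. For the lower bound, take

$$S=\{\zeta:\sigma\le|\zeta|\le L,\ |\arg\zeta|\le\pi-\gamma\}.$$

Then $\Sigma=S$, and $F_V$ satisfies (6) by (13) and the Cauchy–Schwarz inequality. For $\sigma\le\lambda\le L$, the point $\lambda e^{i(\pi-\gamma)}$ shows that $w(\lambda)\le\gamma\lambda$. By (4), $\ell(w)\ge\gamma^{-1}\log\kappa-\log2$. Apply Theorem 3. $\square$

Strong monotonicity, relaxed cocoercivity and semimonotonicity are all inequalities of the form

$$c_2\|\Delta F\|^2+c_1\langle\Delta F,\Delta z\rangle+c_0\|\Delta z\|^2\ge0\qquad\forall z,z'\in H.\tag{16}$$

Our last result decides which combinations of such assumptions suffice for equations.

**Theorem 4.** *Let $\mathcal C$ be the class of all $L$-Lipschitz operators on $H$ satisfying a given, possibly infinite, family of inequalities (16). Assume that $\mathcal C$ is nonempty.*

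(i) *If $\mathcal C$ contains $sI$ and $tI$ with $s\le0\le t$, then every $K$-evaluation method, for every $K$, has an instance $F\in\mathcal C$ with $\|F(\hat z)\|\ge\|F(0)\|>0$.*

(ii) *Otherwise, there are a sign and a choice of parameters, both depending only on $\mathcal C$, such that each cycle of Algorithm 1 applied to $\pm F$ divides the residual by at least four, for every $F\in\mathcal C$.*

*Proof.* Let $S$ be the compact set of all $\zeta$ with $|\zeta|\le L$ and $c_2|\zeta|^2+c_1\operatorname{Re}\zeta+c_0\ge0$ for every given triple. It contains the numbers (12) of each $F\in\mathcal C$. Also, $tI\in\mathcal C$ if and only if $t\in S$.

In case (ii), either $S$ or $-S$ is disjoint from $(-\infty,0]$. Apply Theorem 1 with $w(\lambda)=\operatorname{dist}(-\lambda,\pm S)$.

In case (i), if $0\in S$, a nonzero constant operator is the required instance. Otherwise $s<0<t$. On the circle with diameter $[s,t]$, each expression defining $S$, including $L^2-|\zeta|^2$, is affine in $\operatorname{Re}\zeta$ and nonnegative at $s$ and $t$. So this circle lies in $S$.

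Let $\nu$ be the harmonic measure at $0$ of the enclosed disc. Then $F_V\in\mathcal C$ by (13), and $\int|Q|^2d\nu\ge|Q(0)|^2$ for every polynomial $Q$. Lemma 6 completes the proof. $\square$

**Remark.** By Example 1, a composition of two strongly monotone Lipschitz maps can be inverted at a dimension-free rate using only values of the composition. For deterministic methods, this fails with three maps. Take $\nu$ uniform on the unit circle, so that Lemma 6 gives $\|F_V(\hat z)\|\ge1$. Here $M$ is the cube of multiplication by $\zeta^{1/3}$ (principal branch), which is $\frac12$-strongly monotone and $1$-Lipschitz.

## 5 Conclusion

For Lipschitz systems with strongly monotone $h_i$, Tikhonov stability is enough for an inverse-free projection algorithm to converge linearly. The worst-case deterministic cost per digit of accuracy is exponential in the condition length, with exponent between $\ell/2$ and $4\ell$. For Lipschitz equations defined by quadratic inequalities, our algorithm, up to a change of sign, covers every class on which a deterministic method using operator values has a dimension-free guarantee.

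We have not determined the exact constant in the exponent, and classical methods remain faster on strongly monotone problems. Our lower bounds concern deterministic methods in infinite dimension. They do not show that the upper bounds are optimal for the narrower classes of Examples 2–4.
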